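\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tn}{T^{\natural}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On the Sample Complexity of Regularized Tensor Factorization:\\
Weight Decay Is Superlinear in the Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weight decay is the standard way to make an overparameterized factorization behave like one of low rank. For $d\times d$ matrices of rank $r$, it recovers the target from $O(rd)$ Gaussian measurements, which is optimal. We show that the corresponding statement is false for tensors of every order $k\ge3$. At order three, there are targets of rank $r$ for which, given $r^{1.1}d$ measurements, \emph{every global minimizer, at every value of the regularization parameter, has relative error at least $1-o(1)$}, although $O(rd)$ measurements determine the target. A polynomial gap persists at every fixed depth, for the tensor nuclear norm, for rank-one measurements, and for two-layer networks with a monomial activation of degree at least three. We then identify the quantity that replaces the rank. For every target, the number of Gaussian measurements that weight decay needs to reach a fixed accuracy is bounded above and below by $d$ times an effective rank. Finally, we show that exact recovery holds with $O(rd)$ measurements for orthogonal targets with arbitrary coefficients, and with $O(r^kd)$ measurements for all targets of rank $r$.
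\end{abstract}
\textbf{Keywords:} weight decay, tensor factorization, sample complexity, overparameterization, tensor nuclear norm, border rank, polynomial networks

\section{Introduction}

Penalizing the sum of the squared weights is one of the oldest methods of capacity control in neural networks \citep{krogh}. Part of its appeal is that the size of the model need not be chosen. One trains a model that is too wide and relies on the penalty to remove the components that are not needed.

For matrix factorization, this practice is fully justified. Weight decay on two factors induces the nuclear norm \citep{srebroM}, and on $L$ factors it induces the Schatten-$2/L$ quasi-norm \citep{shang}. Minimizing either one recovers a $d\times d$ matrix of rank $r$ from $O(rd)$ Gaussian measurements \citep{recht,candes,malek}. Up to a constant, nothing is lost by not knowing the rank.

The same penalty is used as a surrogate for the rank in canonical polyadic (CP) tensor factorization \citep{bazerque,fan}. A tensor of order $k$, dimension $d$, and rank $r$ has at most $krd$ parameters, so one would hope for the same guarantee. This leads to the following question.
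\begin{quote}
\emph{Does weight decay on an overparameterized CP factorization learn every tensor of rank $r$ from $O_k(rd)$ random measurements, possibly up to logarithmic factors?}
\end{quote}
To our knowledge, this has remained open, as has the same question for the tensor nuclear norm proposed by \citet{chandra}. The available guarantees for norm-based estimators are superlinear in $r$ or in $d$, or they restrict the components of the target.

In this paper, we answer both questions in the negative. The proof compares two costs. Any $m$ observations can be memorized by about $m/d$ components of small norm. On the other hand, certain tensors from the theory of fast matrix multiplication have low rank only because large components cancel, and even a rough approximation of them is expensive. Weight decay therefore prefers to memorize, long after the data have determined the target.

Section~\ref{sec:setup} sets up the problem, and Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:discussion} discusses remedies and what remains open, and Section~\ref{sec:conclusion} concludes.

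\subsection{Contributions}

Our results concern global minimizers of the regularized loss. They are as follows.
\begin{itemize}
\item For every order $k\ge3$ and every depth $L$, there is an exponent $\alpha>1$ such that weight decay, however it is tuned, does essentially no better than the zero estimator on some target of rank $r$ with $r^\alpha d$ measurements (Theorem~\ref{thm:main}). One can take $\alpha=1.10$ for the usual third-order factorization and $\alpha=1.29$ for the tensor nuclear norm. A factorization of width $r$ recovers the same target from $O_k(rd)$ measurements (Corollary~\ref{cor:benchmark}).
\item The separation extends to two-layer networks with activation $t\mapsto t^k$ and Gaussian inputs (Corollary~\ref{cor:network}).
\item For every target, the sample complexity of weight decay under Gaussian measurements is bounded on both sides by $d$ times an effective rank, with no logarithmic factor in $d$ or in the rank (Theorem~\ref{thm:effective}).
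\item Minimum-norm interpolation recovers orthogonal targets exactly from $O_k(rd)$ Gaussian measurements, whatever their coefficients. It recovers all targets of rank $r$ from $O_k(r^kd)$ measurements (Theorem~\ref{thm:exact}).
\end{itemize}
The worst-case sample complexity is thus linear in $d$ and polynomial, but not linear, in $r$. We do not determine the exact exponent of $r$.

\subsection{Related Work}

\paragraph{Rank Surrogates for Tensors}
\citet{bazerque} observed that weight decay on a third-order CP model is an $\ell^{2/3}$ penalty on the sizes of its components. \citet{fan} developed a family of such penalties and proved error bounds for tensor completion. Convex penalties built from matrix unfoldings lose a power of $d$ \citep{mu}. \citet{yuan} analyzed completion by the tensor nuclear norm. \citet{ghadermarzy} obtained completion bounds that are linear in $d$ using related atomic norms, with a power of $r$ that grows with the order. These upper bounds do not say whether the rank dependence can be made linear.

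\paragraph{Cancellation in Tensor Decompositions}
Tensors of bounded rank can converge to a tensor of higher rank while their components diverge \citep{desilva}. Fast matrix multiplication exploits this effect. Our target is a Kronecker power of a tensor of \citet{strassen}, and its rank bound uses the interpolation argument of \citet{bini}. \citet{derksen} showed that the nuclear norm of the matrix multiplication tensor is attained by the ordinary algorithm, so it was known that the nuclear norm can miss decompositions of low rank. We need a bound that also covers nonconvex penalties, which discount large components, and that applies to every approximation of the target.

\paragraph{Limits of Minimum-Norm Learning}
The closest lower bounds concern ReLU networks. \citet{ardeshir} showed that minimum-norm interpolation is statistically suboptimal for parities, and \citet{parkinson} separated depths two and three in sample complexity. We follow their scheme, in which a cheap interpolant is compared with the cost of any good approximation. Memorization of $m$ points by about $m/d$ neurons was studied by \citet{bubeck} and \citet{montanari}, and Lemma~\ref{lem:memorize} is a multilinear version of it.

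\section{Notation, Preliminaries, and Problem Setup}
\label{sec:setup}

Throughout, $k\ge2$ and $d\ge3$, and tensors belong to $(\R^d)^{\otimes k}$. We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm of vectors and tensors, $e_i$ for standard basis vectors, and $[n]=\{1,\dots,n\}$. The letter $C$ denotes absolute constants, and $C_k$ denotes constants that depend only on $k$. The standard results (F1)--(F6) that we use are stated in Appendix~\ref{app:facts}. For an integer $L\ge2$, we set
\[
p:=2/L,\qquad \gamma:=1-p/2=1-1/L .
\]

\begin{definition}
An \emph{atom} is a tensor $u^1\otimes\dots\otimes u^k$ with unit factors. A \emph{decomposition} of $T$ is a finite sum $T=\sum_ix_ia_i$ with atoms $a_i$ and coefficients $x_i\ge0$. The \emph{rank} of $T$ is the least number of terms in a decomposition. The \emph{cost} of a decomposition is $\sum_ix_i^p$, and $\Phi(T)$ is the least cost of a decomposition of $T$.
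\end{definition}

The least cost is attained (Appendix~\ref{app:variational}), and $\Phi$ is subadditive. We will often use the elementary inequalities
\begin{equation}
\sum_{i=1}^Mx_i^p\le M^\gamma\Big(\sum_{i=1}^Mx_i^2\Big)^{p/2},
\qquad
\min\{x,\tau\}\le \tau^{1-p}x^p .
\label{eq:holder}
\end{equation}

\subsection{Problem Setup}

A target $\Tn\neq0$ is observed through $y=\A(\Tn)\in\R^m$, where $\A(T)_j=\ip{X_j}{T}$ and $X_1,\dots,X_m$ are independent. In the \emph{Gaussian design}, $X_j$ has independent standard Gaussian entries. In the \emph{product design}, $X_j=g_j^1\otimes\dots\otimes g_j^k$ with independent standard Gaussian vectors. In both designs, the population squared error of $T$ is $\norm{T-\Tn}^2$.

A factorization of width $N$ and depth $L\ge k$ has vectors $w_i^1,\dots,w_i^k\in\R^d$ and scalars $w_i^{k+1},\dots,w_i^L$ for each $i\in[N]$. We consider the objective
\begin{equation}
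\norm{\A(T(w))-y}^2+\lambda R(w),
\label{eq:objective}
\end{equation}
where
\[
T(w):=\sum_{i=1}^N w_i^{k+1}\cdots w_i^L\; w_i^1\otimes\dots\otimes w_i^k,
\qquad
R(w):=\frac1L\sum_{i=1}^N\sum_{l=1}^L\norm{w_i^l}^2 .
\]
The usual CP model is the case $L=k$. For $\lambda>0$, define
\[
\Omega_\lambda:=\argmin_T\big\{\norm{\A(T)-y}^2+\lambda\Phi(T)\big\},
\]
and let $\Omega_0:=\argmin\{\Phi(T):\A(T)=y\}$ and $\Omega:=\bigcup_{\lambda\ge0}\Omega_\lambda$.

\begin{theorem}
\label{thm:variational}
Let $L\ge k$ and $N\ge d^k$. Then $\Phi(T)=\min\{R(w):T(w)=T\}$ for every $T$. Consequently, the tensors represented by global minimizers of \eqref{eq:objective} form the set $\Omega_\lambda$, and those represented by minimum-norm interpolants form the set $\Omega_0$.
\end{theorem}

The variational formula is known \citep{bazerque,fan}, and the correspondence between minimizers is obtained as for deep matrix factorization in \citet[Theorem~3]{kamber}. A proof is given in Appendix~\ref{app:variational}. From now on, we work with $\Omega$ and allow every $L\ge2$. For $L=2$, the function $\Phi$ is the tensor nuclear norm. An interpolant has zero loss, so
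\begin{equation}
\Phi(\hat T)\le\Phi(S)\qquad\text{whenever $\hat T\in\Omega$ and $\A(S)=y$.}
\label{eq:compare}
\end{equation}

\begin{definition}
For $0\le\varepsilon<1$, the \emph{effective rank} of $\Tn$ at accuracy $\varepsilon$ is
\[
r_\varepsilon(\Tn):=\min\Big\{\big(\Phi(S)/\norm{\Tn}^p\big)^{1/\gamma}:\ \norm{S-\Tn}\le\varepsilon\norm{\Tn}\Big\}.
\]
\end{definition}

\begin{remark}
\label{rem:effective}
By \eqref{eq:holder}, a tensor that decomposes into $M$ orthogonal atoms has effective rank at most $M$. For a matrix, the effective rank is therefore at most the rank. For a tensor of rank $r$, we can expand modes $2,\dots,k$ in orthonormal bases of the spans of its factors, which gives $r_\varepsilon(\Tn)\le\min\{r,d\}^{k-1}$.
\end{remark}

\section{Sample Complexity of Weight Decay in Tensor Factorization}
\label{sec:main}

\subsection{Factorization of the Correct Width}

We begin with the benchmark, in which the rank is known. The argument counts sign patterns, as in \citet{srebroG}, and does not require the factors to be bounded. Related covering bounds appear in \citet{zhang}. Below, $G$ is a standard Gaussian tensor.

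\begin{lemma}
\label{lem:vc}
Fix a tensor $T_0$ and an integer $s\ge1$, and let
\[
U:=\big\{(S-T_0)/\norm{S-T_0}:\ \rank S\le s,\ S\ne T_0\big\}.
\]
The half-spaces $\{X:\ip XH>0\}$ with $H\in U$ have VC dimension at most $Cskd\log k$, and
\[
\E\sup_{H\in U}|\ip GH|\le C\sqrt{skd\log k}.
\]
\end{lemma}

\begin{proof}
For fixed $X$, the quantity $\ip X{S-T_0}$ is a polynomial of degree at most $k$ in the $P=skd$ entries of the factors of $S$. If $J\ge P$ points are shattered, (F1) gives $2^J\le(8ekJ/P)^P$. Hence the VC dimension is at most $V:=CP\log k$.

For unit tensors $H,H'$, the signs of $\ip GH$ and $\ip G{H'}$ differ with probability $\angle(H,H')/\pi\ge\norm{H-H'}/\pi$. By (F2), the set $U$ thus has a $\pi\eta^2$-net of size at most $(2/\eta)^{CV}$ for each $\eta\in(0,1)$. Applying (F3) to $U\cup(-U)$ completes the proof.
\end{proof}

\begin{corollary}
\label{cor:benchmark}
Let $\rank\Tn\le r$ and $m\ge Crkd\log k$. In either design, with probability at least $1-e^{-m/8}$, the target is the only tensor of rank at most $r$ that fits the data.
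\end{corollary}

\begin{proof}
For $H\ne0$, the variable $\ip{X_j}H$ is symmetric and almost surely nonzero. Thus every half-space in Lemma~\ref{lem:vc}, with $T_0=\Tn$ and $s=r$, has probability $1/2$. By (F2) with $t=\sqrt m/4$, each of them contains some $X_j$ with the stated probability.
\end{proof}

\subsection{The Cost of Memorization}

The next lemma bounds the cost of fitting the data without using any structure of the target.

\begin{lemma}
\label{lem:memorize}
Let $m\ge d$.
\begin{enumerate}
\item[(a)] In the Gaussian design, suppose that $m\le d^k/4$. With probability at least $1-2e^{-m/8}$, some interpolant has a decomposition with at most $5m/d$ terms and cost less than $(80m/d)^\gamma\norm{\Tn}^p$.
\item[(b)] In the product design, there is a constant $K$, depending only on $k$, with the following property. Suppose that $M:=\lceil K(m/d)(\log d)^k\rceil\le d$. With probability at least $1-K/d$, some interpolant has a decomposition with at most $M$ terms and cost at most $M^\gamma\norm{\Tn}^p$.
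\end{enumerate}
\end{lemma}

\begin{proof}
In both cases, we fix orthonormal product tensors $b_1,\dots,b_M$ of order $k-1$ and look for an interpolant $S=\sum_{i\le M}v_i\otimes b_i$. This is a linear problem in $Md$ unknowns. Since $\sum_i\norm{v_i}^2=\norm S^2$, the cost of this decomposition is at most $M^\gamma\norm S^p$ by \eqref{eq:holder}.

(a) Take $M=\lceil4m/d\rceil$, so that $M<5m/d$ and $M\le d^{k-1}$. The linear system has a standard Gaussian $m\times Md$ matrix. By (F4), with the stated probability, its $m$th singular value is at least $\sqrt m/2$ and $\norm y\le2\sqrt m\norm{\Tn}$. Its minimum-norm solution then satisfies $\norm S\le4\norm{\Tn}$. The claim follows from $4^p\le16^\gamma$.

(b) Take $b_i=e_i^{\otimes(k-1)}$ and $K\ge16$. The hypothesis implies $m\le d^2$. Let $\Gamma\in\R^{m\times d}$ have rows $g_j^1$. Put $z_{ji}=\prod_{l\ge2}g_j^l(i)$ and $D_i=\operatorname{diag}(z_{1i},\dots,z_{mi})$. The Gram matrix of the rows of the system is
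\[
\Sigma=\sum_{i=1}^MD_i\Gamma\Gamma^\top D_i .
\]
The $D_i$ are independent of each other and of $\Gamma$. By (F4), outside an event of probability $me^{-d/16}+e^{-m/2}\le C/d$, every row of $\Gamma$ has squared norm at least $d/2$ and $\norm\Gamma_{\mathrm{op}}\le3\sqrt m$. We condition on such a $\Gamma$.

Let $E_i$ be the event that $|g_j^l(i)|\le h$ for all $j\in[m]$ and $l\ge2$. By the Cauchy--Schwarz inequality,
\[
\E\big[z_{ji}^2\mathbf 1_{E_i}\big]\ge1-\big(3^{k-1}\cdot2mk\,e^{-h^2/2}\big)^{1/2}\ge\tfrac12
\qquad\text{for }h^2=C_k\log d .
\]
For $j\ne j'$, sign symmetry gives $\E[z_{ji}z_{j'i}\mathbf 1_{E_i}]=0$. Hence the positive semidefinite matrices $Y_i=\mathbf 1_{E_i}D_i\Gamma\Gamma^\top D_i$ satisfy
\[
\E Y_i\succeq\tfrac d4I,\qquad \norm{Y_i}_{\mathrm{op}}\le9mh^{2(k-1)} .
\]
By (F5), we have $\Sigma\succeq\sum_iY_i\succeq\frac{Md}8I\succeq2mI$, except with probability
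\[
m\exp\Big(-\frac{Md}{288\,m\,h^{2(k-1)}}\Big).
\]
This is at most $1/d$ when $K$ is large enough.

Finally, $\E y_j^2=\norm{\Tn}^2$, and $\E y_j^4\le9^k\norm{\Tn}^4$ by (F4). Chebyshev's inequality gives $\norm y^2\le2m\norm{\Tn}^2$ with probability at least $1-9^k/m$. On these events, the minimum-norm solution satisfies $\norm S^2=y^\top\Sigma^{-1}y\le\norm{\Tn}^2$.
\end{proof}

\subsection{Low-Rank Tensors with No Cheap Approximation}

A lower bound on the nuclear norm follows from a single dual tensor. For $p<1$ this is not enough, because a few very large components are cheap. We therefore adapt the dual tensor to the decomposition so that it annihilates the large components. This is a metric form of the substitution method from algebraic complexity \citep{burgisser}.

\begin{lemma}
\label{lem:robust}
Let $\Tn=\sum_{j=1}^\rho e_j\otimes B_j$, where $B_1,\dots,B_\rho$ are orthogonal tensors of order $k-1$ with $\norm{B_j}^2=\nu>0$. Suppose that $|\ip{\Tn}a|\le1$ for every atom $a$. Then every tensor $T$ satisfies
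\[
\frac{\norm{T-\Tn}}{\norm{\Tn}}\ \ge\ 1-\frac{\Phi(T)}{\rho\nu^p}
\ =\ 1-\frac{\Phi(T)}{\big(\rho\,\nu^{1/(L-1)}\big)^\gamma\norm{\Tn}^p}.
\]
In particular, $r_\varepsilon(\Tn)\ge(1-\varepsilon)^{1/\gamma}\rho\,\nu^{1/(L-1)}$.
\end{lemma}

\begin{proof}
Let $T=\sum_ix_ia_i$ be a decomposition of least cost, with $a_i=u_i^1\otimes\dots\otimes u_i^k$, and let $I=\{i:x_i>\nu\}$. Let $\Pi$ be the orthogonal projector onto
\[
\operatorname{span}\{e_1,\dots,e_\rho\}\cap\{u_i^1:i\in I\}^\perp .
\]
Its rank is at least $\rho-|I|$. The tensor $Q:=\sum_j(\Pi e_j)\otimes B_j$ satisfies
\[
\norm Q\le\norm{\Tn},\qquad \ip Q{\Tn}=\nu\operatorname{tr}\Pi\ge\nu(\rho-|I|).
\]
Moreover, $\ip Q{a_i}=\ip{\Tn}{\Pi u_i^1\otimes u_i^2\otimes\dots\otimes u_i^k}$. This is zero for $i\in I$ and at most one for every $i$. Therefore,
\[
\norm{\Tn}\,\norm{T-\Tn}\ \ge\ \ip Q{\Tn-T}\ \ge\ \rho\nu-\sum_i\min\{x_i,\nu\}\ \ge\ \rho\nu-\nu^{1-p}\Phi(T),
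\]
where the last step uses \eqref{eq:holder}. It remains to divide by $\norm{\Tn}^2=\rho\nu$.
\end{proof}

For a matrix, the hypothesis forces $\nu\le1$. From order three on, $\nu$ can be a positive power of $\rho$ while the rank stays close to $\rho$.

\begin{lemma}
\label{lem:strassen}
Let $k\ge3$, let $q,n\ge1$ be integers, and let $d\ge(q+1)^n$. There is a tensor $\Tn$ with entries in $\{0,1\}$ and rank at most $(n+1)(q+1)^n$ that satisfies the hypotheses of Lemma~\ref{lem:robust} with $\rho=q^n$ and $\nu=2^n$.
\end{lemma}

\begin{proof}
It suffices to treat $k=3$, since tensoring with $e_1^{\otimes(k-3)}$ and padding with zeros preserve all the claims. We index the first mode by $[q]^n$ and the other two by $\{0,\dots,q\}^n$. For $j\in[q]^n$ and $J\subseteq[n]$, let $j_J$ be the string that equals $j$ on $J$ and $0$ elsewhere. Define
\[
B_j:=\sum_{J\subseteq[n]}e_{j_J}\otimes e_{j_{[n]\setminus J}},\qquad \Tn:=\sum_{j\in[q]^n}e_j\otimes B_j .
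\]
The pair $(j_J,j_{[n]\setminus J})$ determines both $j$ and $J$. Hence the $B_j$ are orthogonal, and $\norm{B_j}^2=2^n$.

Next, let $u$ be a unit vector. The matrix $\sum_ju_jB_j$ is a sum of $2^n$ blocks, one for each $J$. The block of $J$ occupies the rows whose index has support $J$ and the columns whose index has support $[n]\setminus J$. Different blocks share no row and no column, and each block has Frobenius norm $\norm u=1$. The matrix therefore has operator norm at most one. This proves that $|\ip{\Tn}a|\le1$ for every atom $a$.

For the rank bound, consider
\[
F(t):=\sum_{i=1}^qe_i\otimes(e_0\otimes e_i+e_i\otimes e_0)+t\sum_{i=1}^qe_i\otimes e_i\otimes e_i .
\]
Here $F(0)$ is the tensor of \citet{strassen}. For $t\ne0$,
\[
F(t)=\frac1t\sum_{i=1}^qe_i\otimes(e_0+te_i)\otimes(e_0+te_i)-\frac1t\Big(\sum_{i=1}^qe_i\Big)\otimes e_0\otimes e_0 ,
\]
so $F(t)$ has rank at most $q+1$. Let $F_n(t)$ be the $n$th Kronecker power of $F(t)$, that is, the third-order tensor with entries $F_n(t)_{abc}=\prod_{l=1}^nF(t)_{a_lb_lc_l}$. Expanding the product shows that $F_n(0)=\Tn$ and that $F_n(t)$ has rank at most $(q+1)^n$ for $t\ne0$. Since $F_n$ is a polynomial of degree at most $n$, its value at zero is a linear combination of its values at the $n+1$ points $1,1+1/n,\dots,2$.
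\end{proof}

\begin{remark}
The interpolation weights above are at most $2^nn^n/(i!\,(n-i)!)\le(4e)^n$ in absolute value, for $0\le i\le n$. All coefficients of the low-rank decomposition are therefore at most $(C\sqrt q)^n$, which is polynomial in the rank. The example does not rely on exponentially large weights.
\end{remark}

\subsection{Weight Decay Is Superlinear in the Rank}

Define
\[
\alpha_L:=\sup_{q\in\mathbb N}\frac{\log\big(q\,2^{1/(L-1)}\big)}{\log(q+1)} .
\]
We have $\alpha_L>1$ for every $L$, because $q\,2^{1/(L-1)}>q+1$ for large $q$. We also have $\alpha_L\le2$, because $2q\le(q+1)^2$. The choices $q=3$, $9$, and $15$ give
\[
\alpha_2>1.29,\qquad\alpha_3>1.10,\qquad\alpha_4>1.06 .
\]

\begin{theorem}
\label{thm:main}
Fix $k\ge3$, $L\ge2$, and $1<\alpha<\alpha_L$. There is $\beta>0$ such that, for all sufficiently large $r$ and all $d\ge r$, some tensor $\Tn$ of rank at most $r$ has the following properties.
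\begin{enumerate}
\item[(a)] In the Gaussian design with $d\le m\le r^\alpha d$, with probability at least $1-2e^{-m/8}$,
\begin{equation}
\norm{\hat T-\Tn}\ge(1-r^{-\beta})\norm{\Tn}\qquad\text{for all $\lambda\ge0$ and all $\hat T\in\Omega_\lambda$.}
\label{eq:failure}
\end{equation}
\item[(b)] In the product design with $d\ge r^2$ and $d\le m\le r^\alpha d/(\log d)^k$, inequality \eqref{eq:failure} holds with probability at least $1-C_k/d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $q$ such that $\alpha':=\log(q\,2^{1/(L-1)})/\log(q+1)>\alpha$. Let $n$ be the largest integer with $(n+1)(q+1)^n\le r$, and take $\Tn$ from Lemma~\ref{lem:strassen}. By maximality, $(q+1)^n>r/((n+2)(q+1))$, and $n\le\log_2r$. Hence
\[
\rho\,\nu^{1/(L-1)}=(q+1)^{n\alpha'}\ge r^{\alpha'-o(1)}\qquad\text{as }r\to\infty .
\]

Since $\alpha<2$, the hypotheses of Lemma~\ref{lem:memorize} hold for large $r$. Indeed, $m\le d^{1+\alpha}\le d^3/4$ in case (a), and $M\le Kr^\alpha+1\le d$ in case (b). In both cases, that lemma and \eqref{eq:compare} show that, with the stated probability,
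\[
\Phi(\hat T)\le(C_kr^\alpha)^\gamma\norm{\Tn}^p\qquad\text{for all }\hat T\in\Omega .
\]
By Lemma~\ref{lem:robust}, every such $\hat T$ has relative error at least $1-(C_kr^{\alpha-\alpha'+o(1)})^\gamma$. Thus \eqref{eq:failure} holds with $\beta=\gamma(\alpha'-\alpha)/2$.
\end{proof}

\begin{remark}
The proof compares a minimizer with a single interpolant. Part (a) therefore holds for the global minimizers of \eqref{eq:objective} at every width $N\ge5m/d$. At width $r$, Corollary~\ref{cor:benchmark} shows that interpolation recovers the same target exactly once $m\ge C_krd$. Between these two sample sizes, widening the model turns exact recovery into failure.
\end{remark}

The product design is a supervised learning problem with Gaussian inputs, and the result transfers to ordinary two-layer networks. Consider
\[
f(g)=\sum_{i=1}^Nc_i\ip{w_i}g^k,\qquad g\sim\mathcal N(0,I_{kd}),
\]
trained on $m$ noiseless samples with the squared loss and the penalty $\lambda\sum_i(c_i^2+\norm{w_i}^2)$.

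\begin{corollary}
\label{cor:network}
Fix $k\ge3$ and $1<\alpha<\alpha_{k+1}$. There is $\beta>0$ such that, for all sufficiently large $r$ and all $d\ge r^2$, some teacher network $f^\natural\neq0$ with at most $2^kr$ neurons has the following property. If $N\ge2^kd$ and $d\le m\le r^\alpha d/(\log d)^k$, then with probability at least $1-C_k/d$,
\[
\norm{\hat f-f^\natural}_{L^2}\ge(1-r^{-\beta})\norm{f^\natural}_{L^2}
\]
for every global minimizer $\hat f$ at every $\lambda>0$, and for every minimum-norm interpolant.
\end{corollary}

\begin{proof}
Take $L=k+1$ and the target $\Tn$ of Theorem~\ref{thm:main}. Split $g$ into blocks $g^1,\dots,g^k\in\R^d$, and set $f^\natural(g)=\ip{\Tn}{g^1\otimes\dots\otimes g^k}$. The polarization identity
\[
\prod_{l=1}^k\ip{u^l}{g^l}=\frac1{2^kk!}\sum_{\eta\in\{\pm1\}^k}\eta_1\cdots\eta_k\Big(\sum_{l=1}^k\eta_l\ip{u^l}{g^l}\Big)^k
\]
realizes a term $x\,u^1\otimes\dots\otimes u^k$ with $2^k$ neurons. If both layers are scaled by $x^{1/(k+1)}$, their squared weights sum to at most $2^k(k+1)x^p$. This gives the width of $f^\natural$. Together with Lemma~\ref{lem:memorize}(b), it also shows that the squared weights of every $\hat f$ sum to at most $C_kr^{\alpha\gamma}\norm{\Tn}^p$.

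The monomials $g^1(j_1)\cdots g^k(j_k)$ are orthonormal in $L^2$. By Gaussian integration by parts, the coefficients of $\hat f$ on them form the tensor
\[
\hat T=k!\sum_ic_i\,w_i^1\otimes\dots\otimes w_i^k ,
\]
where $w_i^l$ is the $l$th block of $w_i$. The AM--GM inequality gives $\Phi(\hat T)\le C_k\sum_i(c_i^2+\norm{w_i}^2)$. Bessel's inequality gives $\norm{\hat f-f^\natural}_{L^2}\ge\norm{\hat T-\Tn}$, and $\norm{f^\natural}_{L^2}=\norm{\Tn}$. We conclude with Lemma~\ref{lem:robust} as before.
\end{proof}

\subsection{The Effective Rank Determines the Sample Complexity}

We now show that, for Gaussian measurements, cheap memorization is the only obstacle to learning. For an integer $s\ge1$, call a tensor $T\ne\Tn$ \emph{$s$-compressible} if it has a decomposition with
\begin{equation}
\sum_i\min\{x_i,\tau\}\le s\tau,\qquad\text{where }\tau:=\norm{T-\Tn}/\sqrt s .
\label{eq:compressible}
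\end{equation}

\begin{lemma}
\label{lem:cone}
In the Gaussian design, let $m\ge Cskd\log k$. With probability at least $1-e^{-m/32}$, every $s$-compressible $T$ satisfies $\norm{\A(T-\Tn)}\ge\frac12\sqrt m\,\norm{T-\Tn}$.
\end{lemma}

\begin{proof}
Let $T=\sum_ix_ia_i$ satisfy \eqref{eq:compressible}, and put $\Delta=\norm{T-\Tn}$. At most $s$ coefficients exceed $\tau$. Let $T'$ be the sum of the remaining terms. Their coefficients add up to some $\mu\le s\tau=\sqrt s\,\Delta$.

We sparsify $T'$ by Maurey's method \citep{pisier}. If $\mu>0$, draw $s$ of its atoms independently with probabilities $x_i/\mu$, and let $S'$ be their sum multiplied by $\mu/s$. Then $\E\norm{S'-T'}^2\le\mu^2/s\le\Delta^2$, so we can fix a realization with $\norm{S'-T'}\le\Delta$. If $\mu=0$, take $S'=0$.

The tensor $S:=T-T'+S'$ has rank at most $2s$ and satisfies $\norm{S-\Tn}\le2\Delta$. The difference $T-S=T'-S'$ has a decomposition whose coefficients sum to at most $2\mu$. Let $U$ be the set of Lemma~\ref{lem:vc} for $T_0=\Tn$ and rank $2s$. For every tensor $G$,
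\[
\frac{\ip G{T-\Tn}}\Delta\le2\sup_{H\in U}|\ip GH|+2\sqrt s\,\sup_{a\text{ atom}}|\ip Ga| .
\]
The right side does not depend on $T$. Lemma~\ref{lem:vc} bounds the expectations of both suprema, the second with $T_0=0$ and rank one. Hence the normalized errors of all $s$-compressible tensors form a set of Gaussian width at most $C\sqrt{skd\log k}$. The claim follows from Gordon's inequality in (F4) with $t=\sqrt m/4$.
\end{proof}

\begin{theorem}
\label{thm:effective}
Consider the Gaussian design with any $k\ge2$, $L\ge2$, and target $\Tn$. Write $r_\varepsilon=r_\varepsilon(\Tn)$.
\begin{enumerate}
\item[(a)] Let $0\le\varepsilon<1$ and $d\le m\le d\,r_\varepsilon/80$. With probability at least $1-2e^{-m/8}$, every $\hat T\in\Omega$ satisfies $\norm{\hat T-\Tn}>\varepsilon\norm{\Tn}$.
\item[(b)] Let $0<\varepsilon<1/5$ and $m\ge C(k\log k)\,\varepsilon^{-2/(L-1)}\,d\,r_\varepsilon$. Set $\lambda=m\varepsilon^2\norm{\Tn}^{2-p}r_\varepsilon^{-\gamma}$. With probability at least $1-2e^{-m/32}$, every $\hat T\in\Omega_\lambda$ satisfies $\norm{\hat T-\Tn}\le5\varepsilon\norm{\Tn}$.
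\end{enumerate}
\end{theorem}

\begin{proof}
By scaling, we may assume that $\norm{\Tn}=1$.

(a) Remark~\ref{rem:effective} gives $m\le d^k/80$. By Lemma~\ref{lem:memorize}(a) and \eqref{eq:compare}, every $\hat T\in\Omega$ has $\Phi(\hat T)^{1/\gamma}<80m/d\le r_\varepsilon$. By the definition of $r_\varepsilon$, it is farther than $\varepsilon$ from $\Tn$.

(b) Let $S$ attain the minimum that defines $r_\varepsilon$, so that $\lambda\Phi(S)=m\varepsilon^2$. Note that $p/\gamma=2/(L-1)$. Since $\Phi(S)\ge\norm S^p\ge(1-\varepsilon)^p$, we have $r_\varepsilon\varepsilon^{-p/\gamma}\ge1$. Lemma~\ref{lem:cone} therefore applies with $s=\lceil25\,r_\varepsilon\varepsilon^{-p/\gamma}\rceil$. With the stated probability, its conclusion holds and also $\norm{\A(S-\Tn)}\le2\varepsilon\sqrt m$. Comparing $\hat T$ with $S$ gives
\[
\norm{\A(\hat T-\Tn)}^2+\lambda\Phi(\hat T)\le5m\varepsilon^2 ,
\]
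and in particular $\Phi(\hat T)\le5r_\varepsilon^\gamma$.

Suppose that $\Delta:=\norm{\hat T-\Tn}>\varepsilon$, and let $\tau=\Delta/\sqrt s$. By \eqref{eq:holder} and $\gamma\ge1/2$, a least-cost decomposition of $\hat T$ satisfies
\[
\frac1\tau\sum_i\min\{x_i,\tau\}\le\frac{\Phi(\hat T)}{\tau^p}\le5r_\varepsilon^\gamma\varepsilon^{-p}s^{p/2}\le s .
\]
Thus $\hat T$ is $s$-compressible, and Lemma~\ref{lem:cone} yields $\Delta\le2\sqrt5\,\varepsilon<5\varepsilon$.
\end{proof}

\subsection{Exact Recovery}

Call $\Tn=\sum_{j=1}^r\sigma_j\,u_j\otimes b_j$ \emph{orthogonal} if $\sigma_1\ge\dots\ge\sigma_r\ge0$, the $u_j$ are orthonormal vectors, and the $b_j$ are orthonormal product tensors of order $k-1$. The components of such a tensor cannot cancel.

\begin{theorem}
\label{thm:exact}
Consider the Gaussian design with $L\ge3$ and $\rank\Tn\le r$. Let $D=r$ if $\Tn$ is orthogonal with $r$ terms, and let $D=r^k$ otherwise. If $m\ge CDkd\log k$, then $\Omega_0=\{\Tn\}$ with probability at least $1-e^{-m/32}$.
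\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cone}, it suffices to show that every $T\ne\Tn$ with $\Phi(T)\le\Phi(\Tn)$ is $9D$-compressible. Let $T=\sum_ix_ia_i$ have least cost. Put $\Delta=\norm{T-\Tn}$ and $\tau=\Delta/(3\sqrt D)$. We split $x^p=\phi(x)+\psi(x)$, where
\[
\phi(x):=\begin{cases}p\tau^{p-1}x,&x\le\tau,\\ x^p-(1-p)\tau^p,&x\ge\tau.\end{cases}
\]
The function $\phi$ is concave, nondecreasing, and $p\tau^{p-1}$-Lipschitz, with $\phi(0)=0$. The remainder satisfies
\begin{equation}
(1-p)\tau^{p-1}\min\{x,\tau\}\le\psi(x)\le(1-p)\tau^p .
\label{eq:psi}
\end{equation}
We claim that, in both cases,
\begin{equation}
\sum_i\phi(x_i)\ge\Phi(\Tn)-\big(1-p+\tfrac73\big)D\tau^p .
\label{eq:claim}
\end{equation}
Given the claim, $\sum_i\psi(x_i)=\Phi(T)-\sum_i\phi(x_i)\le(1-p+\frac73)D\tau^p$. Since $1-p\ge1/3$, inequality \eqref{eq:psi} then gives $\sum_i\min\{x_i,\tau\}\le8D\tau$, as required.

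To prove \eqref{eq:claim}, suppose first that $\Tn$ is orthogonal. Unfold all tensors into $d\times d^{k-1}$ matrices. The singular values of $\Tn$ are the $\sigma_j$, and we denote those of $T$ by $\sigma_j'$. By the two parts of (F6),
\[
\sum_i\phi(x_i)\ge\sum_{j\le r}\phi(\sigma_j')\ge\sum_{j\le r}\phi(\sigma_j)-p\tau^{p-1}\sqrt r\,\Delta
\ge\sum_{j\le r}\sigma_j^p-(1-p+3p)\,r\tau^p .
\]
This implies \eqref{eq:claim}, because $\sum_j\sigma_j^p\ge\Phi(\Tn)$ and $3p\le2$.

In the general case, fix a decomposition of $\Tn$ with at most $r$ terms. Let $P$ project each mode orthogonally onto the span of the corresponding factors. Then $P\Tn=\Tn$, and the range of $P$ has an orthonormal basis of at most $D$ atoms. The map $P$ sends each atom to an atom in its range times a factor in $[0,1]$. By Lemma~\ref{lem:prune}, the tensor $PT$ therefore has a decomposition with at most $D$ coefficients $x_i'$ such that $\sum_i\phi(x_i')\le\sum_i\phi(x_i)$. Using \eqref{eq:psi}, we obtain
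\[
\sum_i\phi(x_i)\ge\Phi(PT)-(1-p)D\tau^p .
\]
Expanding $P(\Tn-T)$ in the orthonormal basis and using \eqref{eq:holder} gives
\[
\Phi(\Tn)-\Phi(PT)\le\Phi\big(P(\Tn-T)\big)\le D^\gamma\Delta^p=3^pD\tau^p .
\]
Since $3^p\le3^{2/3}<7/3$, this proves \eqref{eq:claim}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The obstruction is cancellation among components. Suppose that $\Tn=\sum_{i\le r}x_ia_i$, and let $\kappa=(\sum_ix_i^2)^{1/2}/\norm{\Tn}$. Then \eqref{eq:holder} gives $r_0(\Tn)\le r\kappa^{2/(L-1)}$. By Theorem~\ref{thm:effective}, weight decay reaches any fixed accuracy with $O_k(rd)$ measurements whenever $\kappa$ is bounded. For a matrix, the singular value decomposition always achieves $\kappa=1$. Lemmas~\ref{lem:robust} and~\ref{lem:strassen} show that tensors have no substitute for it, even if we allow approximation and polylogarithmically many times more terms.

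The same estimates suggest two remedies. The first is depth: if $\kappa$ is polynomial in $r$, then $L$ of order $\log r$ makes the effective rank $O(r)$, although no fixed depth suffices. The second is to clip the penalty of each component, replacing $x_i^p$ by $\min\{x_i,t\}^p$ for some $t>0$. The target has clipped penalty at most $rt^p$. Any tensor that meets this bound and lies at distance at least $t\sqrt r$ from $\Tn$ is $r$-compressible. By Lemma~\ref{lem:cone}, with $O_k(rd)$ Gaussian measurements, every interpolant that meets the bound has error less than $t\sqrt r$.

The exact worst-case exponent remains open. For $k=L=3$ and fixed accuracy, our results place it between $1.10$ and $2$. A substantially better upper bound would have consequences in algebraic complexity. The tensor of $n\times n$ matrix multiplication satisfies Lemma~\ref{lem:robust} with $\rho=n^2$ and $\nu=n$, and its rank is $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. Its effective rank at $L=3$ is thus at least a constant times $n^{5/2}$. By Theorem~\ref{thm:effective}(a), a guarantee with $O(r^ad)$ measurements for all targets would imply $\omega\ge5/(2a)$. Any exponent $a<5/4$ would therefore prove that $\omega>2$.

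Finally, our lower bounds concern worst-case targets and global minimizers. They make no claim about the points that gradient descent reaches. Our upper bounds for weight decay are proved only for the Gaussian design.

\section{Conclusion}
\label{sec:conclusion}

We showed that weight decay, which is a sample-optimal surrogate for the rank of a matrix, is polynomially suboptimal for tensors of every order at least three. The gap persists under any tuning of the regularization parameter, at any fixed depth, and for the tensor nuclear norm. The sample complexity is governed by an effective rank that accounts for cancellation among components. Exact recovery always holds with a number of Gaussian measurements that is linear in the dimension, and for orthogonal targets this number is also linear in the rank.

\appendix
\section{Variational Form of the Tensor Quasi-Norm}
\label{app:variational}

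\begin{lemma}
\label{lem:prune}
Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and concave, with $\phi(0)=0$. Every decomposition $T=\sum_ix_ia_i$ can be replaced by one that uses a linearly independent subset of the same atoms, without increasing $\sum_i\phi(x_i)$.
\end{lemma}

\begin{proof}
Discard the zero coefficients, and suppose that $\sum_ic_ia_i=0$ with $c\ne0$. The values of $t$ for which all $x_i+tc_i$ are nonnegative form a closed interval or half-line containing zero. On this set, $t\mapsto\sum_i\phi(x_i+tc_i)$ is concave and nonnegative, so it attains its minimum at a finite endpoint. At that endpoint one more coefficient vanishes. Repeating the step proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variational}]
By Lemma~\ref{lem:prune} with $\phi(x)=x^p$, decompositions with $d^k$ terms suffice in the definition of $\Phi$. Those of cost at most a given number form a compact set. Hence, for every $L\ge2$, the least cost is attained and the sublevel sets of $\Phi$ are compact.

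Now let $L\ge k$. The $i$th component of $T(w)$ is an atom multiplied by $x_i=\prod_l\norm{w_i^l}$. By the AM--GM inequality, $\frac1L\sum_l\norm{w_i^l}^2\ge x_i^p$, with equality when all $L$ norms equal $x_i^{1/L}$. This proves the variational formula. The loss depends on $w$ only through $T(w)$. Minimizing first over $\{w:T(w)=T\}$ and then over $T$ gives the statements about minimizers.
\end{proof}

\section{Standard Results Used in the Proofs}
\label{app:facts}

For a set $U$ in a Euclidean space, its Gaussian width is $\mathrm w(U):=\E\sup_{H\in U}\ip GH$.

\begin{enumerate}
\item[(F1)] \emph{Sign patterns} \citep{warren,goldberg}. If $J\ge P$, then $J$ real polynomials of degree at most $k$ in $P$ variables take at most $(8ekJ/P)^P$ sign vectors in $\{-1,0,1\}^J$.

\item[(F2)] \emph{VC classes} \citep[Chapter~8]{vershynin}. Consider a class of sets of VC dimension at most $V$, where $V\ge1$, and any probability measure. For $\eta\in(0,1)$, its indicators have an $\eta$-net in $L^2$ of size at most $(2/\eta)^{CV}$. Given $m$ independent samples, with probability at least $1-e^{-2t^2}$, all empirical frequencies are within $(C\sqrt V+t)/\sqrt m$ of the true probabilities.

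\item[(F3)] \emph{Dudley's inequality} \citep[Chapter~8]{vershynin}. If $\mathcal N(U,\delta)$ is the least size of a $\delta$-net of $U$, then $\mathrm w(U)\le C\int_0^\infty\sqrt{\log\mathcal N(U,\delta)}\,d\delta$.

\item[(F4)] \emph{Gaussian estimates} \citep{gordon,janson,vershynin}. Let $\Gamma$ be a standard Gaussian $a\times b$ matrix, and let $U$ be a set of unit vectors in $\R^b$. Each of the following holds with probability at least $1-e^{-t^2/2}$:
\begin{gather*}
\inf_{H\in U}\norm{\Gamma H}\ge\sqrt{a-1}-\mathrm w(U)-t,\\
\norm\Gamma_{\mathrm{op}}\le\sqrt a+\sqrt b+t,\qquad
\sigma_{\min\{a,b\}}(\Gamma)\ge|\sqrt a-\sqrt b|-t .
\end{gather*}
A standard Gaussian vector $g\in\R^a$ satisfies $\Pr(\norm g>2\sqrt a)\le e^{-a/2}$ and $\Pr(\norm g^2<a/2)\le e^{-a/16}$. A polynomial $Z$ of degree at most $k$ in Gaussian variables satisfies $\E Z^4\le9^k(\E Z^2)^2$.

\item[(F5)] \emph{Matrix Chernoff bound} \citep{tropp}. Let $Y_i$ be independent positive semidefinite $m\times m$ matrices with $\norm{Y_i}_{\mathrm{op}}\le b$ and $\sum_i\E Y_i\succeq\mu I$. Then $\sum_iY_i\succeq\frac\mu2I$ with probability at least $1-me^{-\mu/(8b)}$.

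\item[(F6)] \emph{Singular value inequalities} \citep{bhatia}. If $\phi$ is concave and nondecreasing on $[0,\infty)$ with $\phi(0)=0$, then $X\mapsto\sum_j\phi(\sigma_j(X))$ is subadditive on matrices (Rotfel'd's inequality). By von Neumann's trace inequality, $\sum_j(\sigma_j(X)-\sigma_j(Y))^2\le\norm{X-Y}^2$.
\end{enumerate}

\end{document}
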